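\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nointegrals]{wasysym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\moon}{\mbox{\leftmoon}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Np}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\bf CHRISTMAS LIGHTS' FIXTURE ON GRAPHS:\\
A COMPLETE SOLUTION FOR TIDY FIXTURES,\\
AND PSPACE-COMPLETENESS IN GENERAL}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Conway asked for a nontrivial ruleset with entailing moves that can be analyzed in full. Larsson, Nowakowski, and Santos answered with {\sc christmas lights' fixture}, which they solved in normal play. Its components are strings of bulbs and sockets. Here, we extend the ruleset to rooted graphs whose edges are bulbs and sockets. We call a fixture \emph{tidy} if every socket that touches another socket is a bridge whose far end has degree at most two. We give a complete normal play solution for tidy fixtures, computable in quadratic time. This class contains all strings, all trees that branch only at bulbs, and all graphs with no two adjacent sockets. For tidy trees, and hence for the original ruleset, we solve mis\`ere play as well. Without tidiness, trees with just two sockets already encode {\sc nim} with a pass, and on general graphs the outcome problem is PSPACE-complete under both conventions.
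\end{abstract}

\section{Introduction}

Sprague--Grundy theory evaluates a sum of impartial games one component at a time. It assumes that every move hands the turn to the opponent, who may answer anywhere. \emph{Entailing moves} violate this assumption. The simplest of them are \emph{carry-on moves}, after which the same player must move again. Examples appear in \emph{Winning Ways} \cite{WW}, and the affine impartial theory of Larsson, Nowakowski, and Santos \cite{LNS} shows that they require just one value besides the nimbers, the moon $\moon$.

In response to a question of Conway, the same authors introduced {\sc christmas lights' fixture} and determined the Grundy-value of every position \cite{CLF}. The general theory has since been extended to partizan games \cite{Affine} and to games with cyclic play \cite{Sue24,Cyclic}. The paper \cite{Cyclic} also introduces {\sc green-lime hackenbush}, a ruleset on graphs with carry-on moves, whose positions are evaluated by running an algorithm on the whole game digraph. In the other direction, Demaine and Diomidova \cite{DD} proved that {\sc nimstring} on multigraphs is PSPACE-complete. To our knowledge, the solution in \cite{CLF} has not been taken beyond strings, or beyond normal play.

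A string of bulbs is a {\sc green hackenbush} stalk, and {\sc green hackenbush} is solved on all graphs. This suggests asking how much branching, and how many cycles, the solution of \cite{CLF} can accommodate. We recall the necessary theory in Section~\ref{sec:review}, extend the solution in Section~\ref{sec:analysis}, and describe two obstacles to further extension in Section~\ref{sec:limits}.

\subsection{{\sc christmas lights' fixture} on graphs}

Two electricians repair a fixture whose wiring may split and rejoin. As in \cite{CLF}, a \emph{bulb} is a broken but replaceable bulb, and a \emph{socket} is a broken socket.

\medskip
\noindent\emph{Positions}: A \emph{fixture} is a finite connected graph, with loops and multiple edges allowed, and with a distinguished vertex, the \emph{plug}. Each edge, or \emph{piece}, is a bulb or a socket. A vertex is \emph{live} if it meets a bulb and is not the plug; otherwise it is \emph{dead}. A socket is \emph{hot} if it joins two distinct live vertices; otherwise it is \emph{cold}.

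\medskip
\noindent\emph{Moves}: A player does one of the following.
\begin{enumerate}
\item[(1)] Replace a bulb. The edge is deleted, together with everything that is no longer connected to the plug.
\item[(2)] Remove a cold socket. The edge is contracted. A loop simply disappears, and a vertex merged with the plug becomes the plug.
\item[(3)] Remove a hot socket. The edge is contracted, the player gets a \emph{shock}, and the same player must move again.
\end{enumerate}
Moves (1) and (2) are \emph{quiet}, and (3) is a carry-on move. A \emph{turn} consists of zero or more carry-on moves followed by one quiet move. A bulb always remains after a shock, so a turn can always be completed.

\medskip
\noindent\emph{Winning condition}: A player with no move loses in normal play and wins in mis\`ere play. Normal play is meant unless we say otherwise.

\medskip
Gluing fixtures at their plugs gives their disjunctive sum. On a path that starts at the plug, a socket is hot exactly when it lies between two bulbs. Thus the ruleset of \cite{CLF} is the case of paths glued at the plug. Other extensions to graphs are conceivable; all our results concern this one.

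The \emph{upper end} of a bridge is the end farther from the plug. A fixture is \emph{tidy} if every socket that shares a vertex with another socket is a bridge whose upper end has degree at most two (loops count twice). There is no condition on the remaining sockets, which may lie on cycles and end at forks. We prove the following.
\begin{itemize}
\item The Grundy-value of a tidy fixture with $N$ pieces is given by explicit rules that take $O(N^2)$ arithmetic operations (Theorem~\ref{tidy}). The main new ingredient is a Fusion Principle that identifies exactly which fixtures without adjacent sockets equal the moon (Theorem~\ref{fusion}).
\item Tidy trees are solved in $O(N)$ operations, in both normal and mis\`ere play (Theorem~\ref{trees}).
\item A family of trees with two sockets has the same $\Pp$-positions as {\sc nim} with a pass (Theorem~\ref{pass}). For arbitrary fixtures, deciding the outcome is PSPACE-complete under either convention (Theorem~\ref{hard}).
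\end{itemize}
We do not determine the complexity of untidy trees.

\section{Review of theory and some notation}\label{sec:review}

A \emph{stalk} $\overline n$ is a path of $n$ bulbs, and $|m|$ is a path of $m$ sockets. Concatenations are read away from the plug. We write $\oplus$ for the nim-sum, and $\eps(m)\in\{0,1\}$ for the parity of $m$.

For a fixture $X$, let $X^\circ$ be the game played on $X$ with the plug regarded as permanently live. This is how $X$ behaves when it stands on top of a bulb. In this variant too, gluing at the plug is the disjunctive sum.

We use the following facts from \cite{LNS}, as summarized in \cite[Section 2]{CLF}. The last one is the affine mex rule \cite[Theorem 39]{LNS}, specialized to games whose only entailing moves are carry-on moves.
\begin{itemize}
\item \emph{Values}: Every game $G$ has a Grundy-value $\G(G)\in\{0,1,\ldots\}\cup\{\infty\}$. We have $\G(G)=n<\infty$ if and only if $G+*n\in\Pp$. If there is no such $n$, then $G=\moon$ and $\G(G)=\infty$.
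\item \emph{Sums}: $\G(G+H)=\G(G)\oplus\G(H)$, where $\infty$ is absorbing.
\item \emph{Mex rule}: If $G$ has no carry-on move, then $\G(G)$ is the least nonnegative integer that is not the value of an option. Suppose that $G$ has a carry-on move. If all such moves lead to the same finite value $n$, and no quiet option has value $n$, then $\G(G)=n$. Otherwise $\G(G)=\infty$.
\end{itemize}

The next lemma isolates an argument used for strings in \cite[Section 3.2]{CLF}.

\begin{lemma}\label{turns}
\begin{enumerate}
\item[(a)] Let $\G(G)=n<\infty$. Carry-on moves preserve the value, quiet moves change it, and for every $j<n$ some turn leads to the value $j$.
\item[(b)] Let $G=\moon$. Some finite value $i$ can be reached from $G$ by a nonempty sequence of carry-on moves, and can also be reached by a turn.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims in (a) are immediate from the mex rule. For the third, make carry-on moves until none is left. The value is still $n$, so there is now a quiet option of value $j$.

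For (b), make carry-on moves to moons for as long as possible. We arrive at a moon that has carry-on moves, all of which lead to finite values. Let $i$ be the least of these values. By the mex rule, either a quiet option has value $i$, or a carry-on move leads to a larger finite value. In the second case, (a) completes the turn.
\end{proof}

By (a) and induction, a finite value never exceeds the number of pieces.

We also need the solution of {\sc green hackenbush} \cite[Chapter 7]{WW}, the game in which every piece is a bulb. Its value is unchanged when the vertices of a cycle are identified, or when a loop is replaced by a pendant edge. The value of a tree is the nim-sum, over the edges at the root, of one plus the value of the tree above that edge. Hence the value of any position can be found in linear time, and \emph{it has the same parity as the number of edges}.

\section{Analysis of tidy fixtures}\label{sec:analysis}

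We first evaluate a few small games. We then prove a Colon Principle, which allows us to substitute stalks for parts of a graph, and a Fusion Principle, which deals with cycles. Finally, we combine the three.

\subsection{Grundy-values of sockets that carry stalks}

Define $f(0,y)=y$ and, for $m\geqslant1$,
$$f(m,y)=\begin{cases}
\infty & \text{if } m=y=1,\\
y\oplus\eps(m) & \text{if } y\leqslant1 \text{ and } (m,y)\neq(1,1),\\
y\oplus\eps(m-1) & \text{if } y\geqslant2.
\end{cases}$$
A \emph{bundle} $Y=(y_1,\ldots,y_d)$ consists of $d\geqslant0$ stalks, of positive lengths $y_i$, that start at a common vertex. Part (b) below recasts the formulas of \cite[Section 3.1]{CLF}.

\begin{lemma}\label{runs}
\begin{enumerate}
\item[(a)] The value of $(|1|\,Y)^\circ$ is $1$ if $d=0$, is $\infty$ if $Y=(1)$, and is $y_1\oplus\cdots\oplus y_d$ otherwise.
\item[(b)] The value of $(|m|\,\overline y)^\circ$ is $f(m,y)$.
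\end{enumerate}
\end{lemma}

\begin{proof}
(a) The case $d=0$ is clear. If $d\geqslant1$, the socket is hot, and removing it leads to the value $\sigma=y_1\oplus\cdots\oplus y_d$. A quiet move shortens one stalk. If a bulb remains, then by induction the new value is $\infty$ or a nim-sum different from $\sigma$. If no bulb remains, then $d=1$ and the new value is $1$. So a quiet option has value $\sigma$ exactly when $Y=(1)$, and the mex rule applies.

(b) The case $m=0$ is clear, and $m=1$ is part of (a). For $m\geqslant2$ all moves are quiet, and by induction the options have values $f(m-1,y)$ and $f(m,j)$ for $j<y$. If $y=0$, the mex is $\eps(m)$. If $y=1$, the only finite value among the options is $\eps(m)$, so the mex is $1\oplus\eps(m)$. If $y\geqslant2$, put $t=2\lfloor y/2\rfloor$ and $c=y\oplus\eps(m-1)\in\{t,t+1\}$. The options with $j<t$ take the values $0,\ldots,t-1$, and the one or two remaining options have value $c\oplus1$. The mex is $c$.
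\end{proof}

\subsection{A Colon Principle for graphs}

Let $A$ be a fixture, and let $v$ be a vertex of $A$ that is not the plug and meets no socket. We write $A[X]$ for the result of gluing the plug of a fixture $X$ to $v$. The next theorem extends the Colon Principle and the Moonlight Theorem of \cite{CLF} to graphs and to mis\`ere play. For related substitution principles without carry-on moves, see \cite{WW,GT}.

\begin{theorem}[Colon Principle]\label{colon}
If $\G(X^\circ)=n<\infty$, then $A[X]$ and $A[\overline n]$ have the same Grundy-value and the same mis\`ere outcome. If $X^\circ=\moon$, then $A[X]=\moon$, and $A[X]$ is also a mis\`ere $\Np$-position.
\end{theorem}

\begin{proof}
Fix either convention. We show that $A[X]$ has the outcome of $A[\overline n]$ in the first case, and is an $\Np$-position in the second. The claims about values then follow by adding arbitrary stalks at the plug of $A$. We use induction on the number of pieces of $A$ and, for fixed $A$, on that of $X$.

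The vertex $v$ meets a bulb of $A$. Hence $A[X]$ is not terminal, and its moves inside $X$ are those of $X^\circ$. No socket of $A$ meets $v$, so the moves inside $A$, and their types, do not depend on $X$. Such a move either discards $v$ and all of $X$, or leads to some $A'[X]$ in which $v$ still satisfies the hypothesis. Also, at most one of $A[\overline0],A[\overline1],\ldots$ is a $\Pp$-position, since each is a quiet option of all the later ones.

Let $\G(X^\circ)=n<\infty$. By induction, a move inside $A$ wins in $A[X]$ if and only if it wins in $A[\overline n]$. If $A[\overline n]$ has a winning move to $A[\overline j]$ with $j<n$, then Lemma~\ref{turns}(a) gives a turn in $X^\circ$ to the value $j$, and by induction this turn wins $A[X]$. Suppose instead that $A[\overline n]\in\Pp$. A carry-on move in $X$ preserves the value $n$, so by induction the player must move again in a $\Pp$-position. A quiet move in $X$ leads to another value, finite or not, so by induction it gives the opponent an $\Np$-position. Thus $A[X]\in\Pp$.

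Let $X^\circ=\moon$, and take $i$ from Lemma~\ref{turns}(b). If $A[\overline i]\in\Pp$, the first player takes a turn in $X$ to the value $i$. If $A[\overline i]\in\Np$, she carries on to the value $i$. By induction, she wins in both cases.
\end{proof}

\begin{observation}\label{branch}
Suppose that a bulb $e$ is a bridge. Its \emph{branch} consists of $e$ and the part $X$ above it, and we regard it as the fixture $\overline1[X]$. By Theorem~\ref{colon}, the branch has value $y=1+\G(X^\circ)$. If $y$ is finite, the branch may be replaced by $\overline y$ in any fixture that contains it, under either convention. If $y=\infty$, the whole fixture is the moon.
\end{observation}

\subsection{A Fusion Principle with carry-on moves}

Call a fixture $F$ \emph{sparse} if no two sockets share a vertex. Its \emph{shadow} $H(F)$ is the {\sc green hackenbush} position obtained by contracting every socket and leaving a loop in the place of each cold one. Hot sockets leave no trace, like the ghost edges of \cite{CLF}.

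An end $v$ of a hot socket is \emph{weak} if it meets exactly one bulb $e_v$, possibly a loop. Let $H_v(F)$ be obtained from $H(F)$ by attaching a new loop at the image of $v$, and then making the {\sc hackenbush} move that deletes $e_v$.

\begin{theorem}[Fusion Principle]\label{fusion}
Let $F$ be sparse, and let $h=\G(H(F))$. Then
$$\G(F)=\begin{cases}
\infty & \text{if } \G(H_v(F))=h \text{ for some weak vertex } v,\\
h & \text{otherwise.}
\end{cases}$$
\end{theorem}

\begin{proof}
In a sparse fixture, contracting one socket does not affect the ends of any other. Hence all followers of $F$ are sparse, a cold socket never becomes hot, and a carry-on move preserves the shadow.

If no socket is hot, then removing a socket corresponds to deleting its loop in the shadow, and replacing a bulb corresponds to deleting that edge. In this case the fixture and its shadow have the same game tree. In general, removing all hot sockets leads to this case. By Lemma~\ref{turns}(a), we conclude:
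\begin{equation}\label{shadow}
\text{a sparse fixture is the moon or has the value of its shadow.}
\end{equation}

Suppose that $\G(H_v(F))=h$, where $v$ is a weak end of the hot socket $s$. Remove all the other hot sockets, obtaining $F_1$. Removing $s$ from $F_1$ is a carry-on move to the value $h$. Replacing $e_v$ instead makes $s$ cold or discards it. The result has no hot socket and has shadow $H_v(F)$, so it is a quiet option of value $h$. Thus $F_1=\moon$, and $F=\moon$ by Lemma~\ref{turns}(a).

Conversely, let $F=\moon$. By \eqref{shadow}, the value $i$ in Lemma~\ref{turns}(b) equals $h$. So there are carry-on moves from $F$ to some $F_1$, and a quiet move from $F_1$ to some $F_2$, with $\G(F_2)=h$. We have $H(F_1)=H(F)$, and $\G(H(F_2))=h$ by \eqref{shadow}. In particular, $H(F_2)$ is not an option of $H(F)$. The quiet move therefore does not remove a cold socket; it replaces a bulb $e$.

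The shadow $H(F_2)$ arises from $H(F)$ by making the move that deletes $e$, and adding a loop for each surviving socket that has turned from hot to cold. There is at least one such socket, since $H(F_2)$ is not an option of $H(F)$. Each of them has an end that lost all its bulbs but is still connected to the plug. The only bulb at that end was $e$, so the end is weak in $F_1$, and hence in $F$. Since $F_1$ is sparse and $e$ has at most two ends, there are at most two such sockets.

If there were two, both ends of $e$ would survive, and no piece other than $e$ would be lost. Then $H(F_2)$ would have exactly one more edge than $H(F)$, and their values would have different parities. So there is exactly one, with a weak end $v$ such that $e_v=e$, and $H(F_2)=H_v(F)$.
\end{proof}

\begin{observation}\label{wreath}
For $p,q\geqslant1$, let the \emph{wreath} $W(p,q)$ be the string $\overline p\,|1|\,\overline q$ with both ends at the plug. Its shadow is a cycle, of value $\eps(p+q)$. The two weak vertices give the values $(p+1)\oplus(q-1)$ and $(p-1)\oplus(q+1)$. Each has the parity of $p+q$, so it equals $\eps(p+q)$ exactly when it is at most $1$. Therefore
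$$\G(W(p,q))=\begin{cases}
\infty & \text{if } \lceil p/2\rceil-\lceil q/2\rceil=\pm1,\\
\eps(p+q) & \text{otherwise.}
\end{cases}$$
Sparseness is needed in Theorem~\ref{fusion}. The string $\overline1\,|2|\,\overline1$ with both ends at the plug has the options $W(1,1)=0$ and $\overline1\,|2|=*$. Its value is $2$, although its shadow would have value $0$.
\end{observation}

\subsection{Working toward the plug}

A \emph{cluster} is a connected component of the subgraph of sockets that has at least two edges. In a tidy fixture a cluster is a tree of bridges. Since a vertex is the upper end of at most one bridge, exactly one vertex of the cluster, its \emph{base}, is not the upper end of one of its sockets. The other vertices have degree at most two in the fixture. Thus the cluster consists of paths, which we call \emph{runs}, that rise from the base. Each run ends in a leaf or is continued by a single bulb, and that bulb is a bridge.

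\begin{theorem}\label{tidy}
Every follower of a tidy fixture is tidy. The following procedure finds the Grundy-value of a tidy fixture $F$ with $N$ pieces in $O(N^2)$ arithmetic operations.
\begin{enumerate}
\item If there is no cluster, apply Theorem~\ref{fusion} and stop.
\item Choose a cluster whose base $v$ is farthest from the plug. Let its runs have lengths $m_1,\ldots,m_d$. Use Theorem~\ref{fusion} to find the value $y_i$ of the branch on top of the $i$th run, with $y_i=0$ if there is none. If some $y_i=\infty$, stop: $F=\moon$.
\item Compute
$$t=\begin{cases}
\bigoplus_i \bigl(y_i\oplus\eps(m_i)\bigr) & \text{if } v \text{ is the plug},\\
\bigoplus_i f(m_i,y_i) & \text{otherwise.}
\end{cases}$$
If $t=\infty$, stop: $F=\moon$. Otherwise replace the runs and their branches by one stalk $\overline t$ at $v$, and return to Step 1.
\end{enumerate}
\end{theorem}

\begin{proof}
Under any move, a surviving bridge remains a bridge, and a socket that touches no other socket keeps this property. Replacing a bulb raises no degree. Contracting a socket outside the clusters does not affect the ends of other sockets. Contracting a socket in a cluster gives a vertex whose degree is at most that of the lower end of the socket. Hence tidiness is preserved.

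By the choice of $v$, the branches in Step 2 are sparse. By Observation~\ref{branch}, either $F=\moon$ or we may replace them by the stalks $\overline{y_i}$. Let $X$ be the union of the resulting strings $|m_i|\,\overline{y_i}$. If $v$ is the plug, then $X$ is a summand whose sockets are always cold. Each of them acts as a separate $*$, so $\G(X)=t$. If $v$ is not the plug, then all sockets at $v$ belong to $X$, and the fixture has the form $A[X]$. By Lemma~\ref{runs}(b), $\G(X^\circ)=t$, and Theorem~\ref{colon} justifies Step 3. The new fixture is tidy and has one cluster fewer.

The number of pieces never grows, since a finite value is at most the number of pieces it replaces. We evaluate at most one shadow for each run, and one at the end. We also evaluate at most two positions $H_v$ for each socket, because a branch disappears once it has been examined. This makes $O(N)$ evaluations of {\sc green hackenbush}, each of cost $O(N)$.
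\end{proof}

Evaluating the options gives a winning move whenever there is one. For trees, the procedure becomes a single recursion, and it also settles mis\`ere play.

In a tidy tree, consider the pieces that rise from the plug or from the upper end of a bulb. Each of them begins an \emph{arm}. If the piece is a bulb, the arm is just that bulb, and we put $m=0$ and $d=1$. If it is a socket, the arm is the maximal rising path of $m$ sockets that it begins, together with the $d\geqslant0$ bulbs on top of the path. By tidiness this path is well defined, and $d\geqslant2$ forces $m=1$. Starting from the leaves, give each bulb $e$ the label
$$y(e)=1+\bigoplus_{\alpha} w(\alpha),$$
where $\alpha$ ranges over the arms at the upper end of $e$. Here, for an arm $\alpha$ with $m$ sockets and with bulbs $e_1,\ldots,e_d$,
$$w(\alpha)=\begin{cases}
f(m,0) & \text{if } d=0,\\
f(m,y(e_1)) & \text{if } d=1,\\
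y(e_1)\oplus\cdots\oplus y(e_d) & \text{if } d\geqslant2.
\end{cases}$$
Any expression with an infinite argument is $\infty$.

\begin{theorem}\label{trees}
Let $F$ be a tidy tree. If some label is $\infty$, then $F=\moon$, and the first player wins under both conventions. Otherwise, form a {\sc nim} position from the arms at the plug, with a heap of size $y(e)$ for each of their bulbs $e$ and a heap of size $1$ for each of their sockets. Then $F$ has the Grundy-value and the mis\`ere outcome of this position.
\end{theorem}

\begin{proof}
We claim that $y(e)$ is the value of the branch of $e$. By induction, this holds for the bulbs in the arms above $e$. If one of their labels is infinite, Observation~\ref{branch} gives the claim. Otherwise replace their branches by stalks. The part $X$ above $e$ now satisfies $\G(X^\circ)=\bigoplus w(\alpha)$ by Lemma~\ref{runs}, and the claim follows from Observation~\ref{branch}.

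The case of an infinite label is now covered by Theorem~\ref{colon}. If all labels are finite, replace the branches in the arms at the plug by stalks, which is valid under both conventions. The lower end of each remaining socket is the plug or meets only sockets, and this stays true throughout the game. These sockets are never hot and never discarded, so each is a heap of size $1$.
\end{proof}

Recall that a mis\`ere {\sc nim} position is in $\Pp$ if and only if either some heap exceeds $1$ and the nim-sum is $0$, or no heap exceeds $1$ and the nim-sum is $1$ \cite{Bouton}.

\begin{observation}
Place the wreath $W(1,2)$ on top of the string $\overline2\,|2|\,\overline1$. The branch above the two sockets has a shadow of value $2$, and both weak vertices give the value $4$. So the branch has value $2$. Since $f(2,2)=3$, the fixture reduces to $\overline5=*5$. Now put one more bulb in the wreath, making it $W(1,3)$. The shadow of the branch has value $1$, and one weak vertex gives $1+(2\oplus2)=1$. The whole fixture is then the moon.
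\end{observation}

\section{Fixtures that are not tidy}\label{sec:limits}

\subsection{Two sockets and {\sc nim} with a pass}

In {\sc nim} with a pass, the players share a single pass, which may not be used once all heaps are empty. Gale's problem of describing its $\Pp$-positions is open even for three heaps; see \cite{MFL,LC,Sue26}. This game appears as soon as two consecutive sockets lead to a fork.

\begin{theorem}\label{pass}
For every bundle $Y=(y_1,\ldots,y_d)$, the tree $\overline1\,|2|\,Y+\overline1$ is a $\Pp$-position if and only if $(y_1,\ldots,y_d)$, with the pass unused, is a $\Pp$-position of {\sc nim} with a pass.
\end{theorem}

\begin{proof}
By Observation~\ref{branch}, the tree is in $\Pp$ if and only if $(|2|\,Y)^\circ$ is. All moves of the latter game are quiet. They lead to $(|2|\,Y')^\circ$, where $Y'$ is a {\sc nim} option of $Y$, or to $(|1|\,Y)^\circ$. By Lemma~\ref{runs}(a), the last option is in $\Pp$ exactly when $Y$ is nonempty and has nim-sum $0$. This is also the condition for the pass to be legal and winning. The result follows by induction.
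\end{proof}

\subsection{An auxiliary ruleset}

The ruleset {\sc escape} is played on a connected simple graph $\Gamma$ with a start vertex $r$ and a nonempty set of \emph{exits} not containing $r$. A state $(O,\Phi)$ lists the \emph{owned} and the \emph{free} vertices. Initially $r$ is owned and all other vertices are free. Runner (she) moves first, and claims a free vertex adjacent to an owned one. Blocker (he) then deletes a free vertex or passes, and so on. Runner wins by claiming an exit, and loses if she cannot move.

A state is \emph{safe} if Blocker wins it with Runner to move. Shrinking $\Phi$ preserves safety, since Blocker can pass whenever his strategy names a missing vertex. The next proof uses forcing sequences in the manner of Even and Tarjan's treatment of the Shannon switching game on vertices \cite{ET}.

\begin{lemma}\label{escape}
Deciding the winner of {\sc escape} is PSPACE-hard.
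\end{lemma}

\begin{proof}
Deciding the truth of a quantified formula $Q_1x_1\cdots Q_ax_a\,(C_1\wedge\cdots\wedge C_b)$, where the $C_j$ are nonempty clauses, is PSPACE-complete \cite{SM}. Given such a formula, take \emph{junctions} $q_0,\ldots,q_{a+b}$, and join $r$ to $q_0$. Take an exit $e(\lambda)$ for every literal $\lambda$, and an exit $e(\lambda,j)$ whenever $\lambda\in C_j$. Complete the graph as follows.
\begin{itemize}
\item For $\lambda\in\{x_i,\neg x_i\}$, join $q_{i-1}$ to $q_i$ by a path $P(\lambda)$. Its first inner vertex is adjacent to $e(\lambda)$. For each clause $C_j$ containing $\neg\lambda$, it has one further inner vertex, adjacent to $e(\neg\lambda,j)$.
\item For $\lambda\in C_j$, add a vertex $c(\lambda,j)$ adjacent to $q_{a+j-1}$, $q_{a+j}$, and $e(\lambda,j)$.
\item If $x_i$ is universal, call $q_{i-1}$ a \emph{gate}, and add a vertex $g_i$ adjacent to $q_{i-1}$, $e(x_i)$, and $e(\neg x_i)$.
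\item Attach two new pendant exits to $q_{a+b}$, and one to every other junction that is not a gate.
\end{itemize}

Suppose that the formula is true. Runner walks through the junctions in order, making $\lambda$ true when she takes $P(\lambda)$. At existential variables she follows a satisfying strategy. When she claims a gate $q_{i-1}$, Blocker must delete one of $g_i$, $e(x_i)$, $e(\neg x_i)$, or she claims $g_i$ and threatens two exits. She then takes a path $P(\lambda)$ for which $e(\lambda)$ is still free. At $C_j$ she goes through $c(\lambda,j)$ for a true literal $\lambda$; the exit $e(\lambda,j)$ is free because she did not take $P(\neg\lambda)$. Thus every step to a vertex other than a gate threatens a free exit, which Blocker must delete, and he never has time to obstruct her route. At $q_{a+b}$ she threatens two exits and wins.

Suppose that the formula is false. As long as Runner owns no exit, she can claim the junctions only in order. When she claims $q_i$, with $1\leqslant i\leqslant a$, she owns all of $P(\lambda)$ for some $\lambda\in\{x_i,\neg x_i\}$; declare one such $\lambda$ true. Blocker answers the claim of a vertex $v$ as follows.
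\begin{enumerate}
\item If $v=q_{i-1}$ is a gate, he deletes $e(\lambda)$, where $\lambda$ is the literal of $x_i$ that a fixed falsifying strategy makes false, given $x_1,\ldots,x_{i-1}$.
\item Otherwise, if $v$ is adjacent to a free exit, he deletes that exit.
\item Otherwise, he deletes $q_{a+b}$ if it is free, and passes if it is not.
\end{enumerate}
Assume that Runner claims $q_{a+b}$. Then Rule 3 has not been used before. So she never entered a path $P(\lambda)$ whose exit $e(\lambda)$ was deleted by Rule 1. The assignment therefore follows the falsifying strategy, and some clause $C_j$ is false. For every $\lambda\in C_j$, she claimed all of $P(\neg\lambda)$, so $e(\lambda,j)$ was deleted before she claimed $q_a$. But she later claimed some $c(\lambda,j)$, which invoked Rule 3. This is a contradiction.

Hence she never claims $q_{a+b}$. She can claim $g_i$ only after its gate, when one of its two exits is gone. Every other vertex is adjacent to at most one exit, and neither $r$ nor a gate is adjacent to any. So, on her turn, no free exit is ever adjacent to an owned vertex, and Blocker wins.
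\end{proof}

\subsection{PSPACE-completeness}

We now build a fixture in which one player wants exactly one shock to occur and the other wants none. Assigning roles by parity, and protecting a gadget by making many copies of it, are ideas also used in \cite{DD}. Here, a vertex is blocked by arranging that anyone who joins it to the plug exposes a moon.

Let $\Gamma$ be an instance of {\sc escape} with $n$ vertices. The fixture $X$ has plug $r$ and consists of the following.
\begin{itemize}
\item The edges of $\Gamma$, as sockets.
\item A new vertex $z$, joined by a socket to every vertex of $\Gamma$, including $r$.
\item A new vertex $u$ with $K$ pendant bulbs. For each exit $w$, there is a new vertex $w'$ with sockets $ww'$ and $w'u$.
\item $T$ copies of the string $|1|\,\overline1$, each starting at $z$. We call them \emph{traps}.
\end{itemize}
Choose $K\in\{n+2,n+3\}$ so that the total number of pieces is even, and put $T=n+K+1$.

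We play $X^\circ$. Every bulb is pendant and stays pendant, so each move removes exactly one piece. The far ends of the bulbs meet no socket, and from now on we disregard these vertices. We view each current vertex as the set of original vertices that were merged into it, and we write $R$, $U$, $Z$ for the current vertices containing $r$, $u$, $z$. A trap is \emph{intact} if both its pieces remain. A position is \emph{settled} if every live vertex other than $R$ is the middle of an intact trap, and $Z$ is dead or no trap is intact.

\begin{lemma}\label{traps}
The following hold in every follower of $X^\circ$.
\begin{enumerate}
\item[(a)] If $Z$ is live and some trap is intact, the position is in $\Np$.
\item[(b)] A settled position is in $\Np$ if and only if it has an odd number of pieces.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $Z\neq R$, the socket $zr$ is still present and is hot, so the player removes it and keeps the turn. Once $Z=R$, an intact trap is a summand $(|1|\,\overline1)^\circ$, which is the moon by Lemma~\ref{runs}.

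(b) We use induction on the number of pieces. No socket of a settled position is hot. If no trap is intact, then $R$ is the only live vertex for the rest of the game, all moves are quiet, and the claim is clear. So suppose that a trap is intact.

If the number of pieces is odd, replacing the bulb of that trap leaves an even settled position. Suppose that it is even. A move that keeps $Z$ dead leaves an odd settled position. A move that makes $Z$ live loses by (a), unless it contracts the socket of the only intact trap. In that case the opponent replaces the bulb of that trap, and leaves an even settled position.
\end{proof}

By (b), the winner of a settled position is the player who would win if all remaining moves were quiet. Since $X$ has an even number of pieces,
\begin{equation}\label{parity}
\begin{gathered}
\text{if play from $X^\circ$ reaches a settled position after $\sigma$ shocks,}\\
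\text{then the player who started wins if and only if $\sigma$ is odd.}
\end{gathered}
\end{equation}

\begin{lemma}\label{simulate}
The first player wins $X^\circ$ if and only if Runner wins {\sc escape} on $\Gamma$.
\end{lemma}

\begin{proof}
Call the first player Runner and the second Blocker. As long as $Z$ has stayed dead, the live vertices are $R$, the middles of the intact traps, and $U$ if a bulb remains at $u$. Hence a hot socket can only join $R$ to $U$. In particular, a turn touches at most one intact trap or one bulb at $u$, and a move that makes $Z$ live is quiet.

Each of the two strategies below keeps $Z$ dead, touches no trap, and reaches a settled position after at most $n+K<T$ turns of the opponent. If the opponent makes $Z$ live in the meantime, an intact trap remains, and the opponent loses by Lemma~\ref{traps}(a). We may therefore assume that $Z$ stays dead.

\medskip
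\noindent\emph{Suppose that Runner wins on $\Gamma$.} Whenever a socket joins $R$ to $U$ on her turn, she contracts it. We show that $R$ and $U$ are merged, by one player or the other, no later than her $(n+2)$nd turn. Blocker has then had at most $n+1<K$ turns, so $U$ is still live. The merge is thus the first shock, it leaves a settled position, and Runner wins by \eqref{parity}.

Until the merge, every turn is a single quiet move. Runner follows her winning strategy in an imagined game of {\sc escape}. She maintains that $O\subseteq R$, and that the members of $\Phi$ lie in distinct current vertices, none of which is $R$, $U$, or $Z$. These current vertices are dead. To claim $v\in\Phi$, she contracts the cold socket that joins $v$ to an owned neighbor. A move of Blocker merges at most two current vertices, so the condition can be restored by deleting at most one member of $\Phi$. She treats this deletion, or a pass, as his move in the imagined game.

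Within $n$ turns she claims an exit $w$, so that $w\in R$. The only original neighbors of $w'$ are $w$ and $u$. On her next turn, therefore, either a socket joins $R$ to $U$, or $w'$ is still unmerged. In the second case she contracts $ww'$, and on the following turn $w'u$ joins $R$ to $U$.

\medskip
\noindent\emph{Suppose that Blocker wins on $\Gamma$.} Let $O$ be the set of vertices of $\Gamma$ that lie in $R$, and let $\Phi$ be the set of those that lie in neither $R$ nor $Z$. While $U$ is live, Blocker ensures the following at the start of each of Runner's turns:
\begin{enumerate}
\item[(i)] every member of $\Phi$ is unmerged, and so is $w'$ for every exit $w\in\Phi$;
\item[(ii)] $O$ contains no exit, and $(O,\Phi)$ is safe.
\end{enumerate}
These conditions hold initially. The set $R$ is connected in $X$ and contains neither $z$ nor an exit, so $R=O$. Its neighbors are $Z$ and members of $\Phi$, all of them dead. Hence no socket is hot, and Runner's turn is a single quiet move. There are three cases.
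\begin{enumerate}
\item She merges some $v\in\Phi$ with $R$. This is a legal claim in {\sc escape}, so $v$ is not an exit, by safety. If Blocker's winning answer deletes $x$, he contracts $zx$. If it is a pass, he replaces a bulb at $u$.
\item She contracts a socket $vx$ with $v,x\in\Phi$, or one of the sockets $vv'$ and $v'u$ for an exit $v\in\Phi$. Blocker contracts $zv$, both of whose ends are dead. This absorbs $v$, and anything merged with it, into $Z$. The only effect on $(O,\Phi)$ is to shrink $\Phi$.
\item She makes any other move. This preserves (i), leaves $O$ unchanged, and at most transfers one member of $\Phi$ to $Z$. Blocker replaces a bulb at $u$, if one remains.
\end{enumerate}
In each case (i) and (ii) are restored. Cases 1 and 2 shrink $\Phi$, so they occur at most $n$ times. After at most $n+K$ rounds, the last bulb at $u$ is gone and no shock has occurred. At that moment the position is settled, and Blocker wins by \eqref{parity}.
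\end{proof}

\begin{theorem}\label{hard}
Deciding the outcome of a fixture is PSPACE-complete, in normal play and in mis\`ere play. This holds even for simple graphs in which every bulb is a bridge.
\end{theorem}

\begin{proof}
Every move removes at least one piece, so the game tree can be searched in polynomial space. The fixture $\overline1[X]$ can be built from $\Gamma$ in polynomial time. It is a simple graph, and all its bulbs are bridges. By Theorem~\ref{colon}, each of the following is equivalent to $\G(X^\circ)=0$: the fixture $\overline1[X]+\overline1$ is a normal play $\Pp$-position; the fixture $\overline1[X]$ is a mis\`ere $\Pp$-position. Lemmas~\ref{escape} and~\ref{simulate} complete the proof.
\end{proof}

\begin{observation}
The hardness is caused by the shocks. If all socket removals were quiet, any fixture would have the game tree of the {\sc green hackenbush} position obtained by contracting its sockets and leaving a loop for each. Its normal play value could then be found in linear time.
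\end{observation}

\end{document}
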